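# Least favorable censoring for generalized inferential models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized inferential model for censored data calibrates the relative likelihood by its distribution, which depends on the unknown censoring law. We ask how large that dependence can be. The worst-case probability of a very small relative likelihood at the true parameter tends to $0$ for the exponential model, to $1/e$ for the Weibull, and to $1$ for the log-normal. More generally, consider a log-concave location-scale model for the log-lifetime, and set aside samples with unbounded likelihood. We prove that the likelihood ratio statistic is bounded in probability, uniformly over sample sizes and censoring laws, if and only if the lifetime distribution is regularly varying at zero. We also show that the Kaplan–Meier plug-in model can be inconsistent. The plausibility of a fixed false hypothesis converges to $s^{-1}e^{-1/s}$, where $s$ is the probability of outliving the study. A simple modification restores consistency.

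*Keywords and phrases:* Kaplan–Meier estimator; log-concavity; nuisance parameter; plausibility; relative likelihood.

## 1 Introduction

A lifetime is right-censored when follow-up ends before the event occurs. Let the event times $X_1,\ldots,X_n$ be iid from $F_\theta$, $\theta\in\Theta$. Let the censoring times $C_1,\ldots,C_n$ be iid from a distribution $G$ on $(0,\infty]$, independently of the event times. The data $Y$ consist of
$$T_i=\min(X_i,C_i),\qquad D_i=1(X_i\le C_i),\qquad i=1,\ldots,n.$$
With $f_\theta$ the density and $\bar F_\theta=1-F_\theta$, the likelihood and relative likelihood are
$$L_y(\theta)=\prod_{i=1}^n f_\theta(t_i)^{d_i}\bar F_\theta(t_i)^{1-d_i},\qquad R_y(\theta)=\frac{L_y(\theta)}{\sup_\vartheta L_y(\vartheta)}.$$
In particular, $R_y(\theta)=0$ when the likelihood is unbounded. Neither function involves $G$, but the distribution function $H^n_{\theta,G}(r)=\mathsf P_{\theta,G}\{R_Y(\theta)\le r\}$ does.

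Cahoon and Martin (2019) build an inferential model from $H^n_{\theta,G}$, replacing $G$ by a Kaplan–Meier estimate. They prove asymptotic validity for fixed $G$, and attribute the method's small-sample accuracy to $H^n_{\theta,G}$ being nearly free of $G$. In this paper we ask how far censoring can move that distribution. The object of study is the envelope
$$\mathcal H_n(r)=\sup_{\theta,G}H^n_{\theta,G}(r).$$
Their three examples turn out to represent three different regimes:
$$\lim_{r\downarrow0}\ \limsup_{n\to\infty}\ \mathcal H_n(r)=\begin{cases}0&\text{exponential},\\ 1/e&\text{Weibull},\\ 1&\text{log-normal}.\end{cases}\tag{1}$$
The last line says that any fixed likelihood ratio cutoff can be exceeded with probability near one at the true parameter. This is familiar for optional stopping (Anscombe 1954), but here the design never looks at the outcomes. Our main theorem identifies the feature of the lifetime distribution that separates the last two lines of (1).

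Earlier theory for this problem is asymptotic, with the censoring mechanism held fixed. Pierce and Bellio (2006) show that likelihood inference is insensitive to the censoring model to second order. Martin and Williams (2025) give a Gaussian approximation to likelihood-based inferential models near the true parameter. Neither result controls the envelope or the plausibility of distant hypotheses.

The closest worst-case result we know of concerns logistic regression. Chardon, Pathak and Zhivotovskiy (2026) find that the worst-case quantiles of the likelihood ratio statistic, over all designs, are bounded in dimension one and of order $\log\log\log n$ in dimension two. That result suggested looking for a similar effect under censoring. Here dimension alone does not decide the matter, since the Weibull and log-normal models both have two parameters.

Section 2 gives background and Section 3 states the results. Section 4 returns to the three examples, and Section 5 concludes. Proofs are in the appendices.

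## 2 Background

### 2.1 Generalized inferential models

For known $G$, the construction in Martin (2018) gives the plausibility contour and plausibility function
$$p_y(\theta;G)=H^n_{\theta,G}(R_y(\theta)),\qquad p_y(A;G)=\sup_{\theta\in A}p_y(\theta;G),\quad A\subseteq\Theta.$$
The contour is *valid*, meaning that $\mathsf P_{\theta,G}\{p_Y(\theta;G)\le\alpha\}\le\alpha$. Hence $\{\theta:p_y(\theta;G)>\alpha\}$ is a $100(1-\alpha)\%$ confidence region.

Cahoon and Martin use $p_y(\theta;\widehat G)$, where $\widehat G$ is the Kaplan–Meier estimator with the event and censoring labels exchanged and any leftover mass placed at infinity. This plug-in remains in use (e.g., Kim and Zhai 2026). The alternative is to maximize over the nuisance parameter (see Martin 2025). That leads to the contour $\mathcal H_n(R_y(\theta))$, which is valid for every $n$ and $G$ because it dominates $p_y(\theta;G)$. Whether it is informative depends on the behavior of $\mathcal H_n$ near zero.

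### 2.2 Log-location-scale models

Suppose $\log X=\mu+\sigma Z$, with $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, where $Z$ has a known distribution function $F$ and density $f$. We call the model *log-concave* if $\psi=\log f$ is finite and concave on $\mathbb R$ and $\int(\psi')^2f<\infty$. Examples are the Weibull, log-normal and log-logistic models. The log-likelihood is then concave in $(1/\sigma,-\mu/\sigma)$ (Burridge 1981; Pratt 1981).

The ratio $f/F$ is nonincreasing, so we may define
$$\kappa=\lim_{z\to-\infty}f(z)/F(z)\in(0,\infty].$$
Since $tf_\theta(t)/F_\theta(t)\to\kappa/\sigma$ as $t\downarrow0$, the condition $\kappa<\infty$ says that $F_\theta$ is regularly varying at zero.

Call a sample *degenerate* if it has exactly one event and that event is the largest observation. Up to a null set, these are the samples with unbounded likelihood; see Appendix B.1, and Silvapulle and Burridge (1986) for general existence criteria. Simulation studies commonly set aside samples with too few events (e.g., Jeng and Meeker 2000). In that spirit, let $R^\circ_y\equiv1$ for degenerate $y$, and let $R^\circ_y=R_y$ otherwise. Write $p^\circ_y$ and $\mathcal H^\circ_n$ for the plausibility and envelope built from $R^\circ$. The validity statements of Section 2.1 hold for these as well.

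## 3 Generalized inferential models under least favorable censoring

### 3.1 One-parameter models

Under a monotone likelihood ratio, the relative likelihood is within a factor of two of being a valid contour, whatever the censoring.

**Theorem 1.** *Let $\Theta$ be an interval, and let $f_\theta(x)>0$ be continuous in $\theta$ with monotone likelihood ratio in $x$. For all $n$, $\theta$, $G$ and $r\in(0,1)$,*
$$\mathsf P_{\theta,G}\Bigl\{\sup_{\vartheta\ge\theta}L_Y(\vartheta)\ge L_Y(\theta)/r\Bigr\}\le r,$$
*and the same holds with $\vartheta\le\theta$. Consequently, $\mathcal H_n(r)\le2r$.*

*Proof.* See Appendix A. ∎

For uncensored exponential families this is Chernoff's bound. Ming et al. (2026) recently proved the corresponding inequality for the linear family $\prod_i(1-\lambda+\lambda E_i)$, with $E_i\ge0$ of mean at most one, using elementary symmetric polynomials. Our proof uses stochastic monotonicity instead.

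### 3.2 Two-parameter models

The following is the main result.

**Theorem 2.** *Consider a log-concave model.*

*(a) For every $n$, $\mathcal H_n(0)=(1-1/n)^{n-1}$.*

*(b) If $\kappa<\infty$, then*
$$\omega(r):=\sup_{n,\theta,G}\mathsf P_{\theta,G}\{0<R_Y(\theta)\le r\}\to0\quad\text{as }r\downarrow0.$$

*(c) If $\kappa=\infty$, then for each $\theta$ there are censoring laws $G_n$ and numbers $r_n\to0$ such that*
$$\mathsf P_{\theta,G_n}\{0<R_Y(\theta)\le r_n\}\to1,$$
*while the expected number of events tends to infinity. In the log-normal model one can take $r_n=(\log\log n)^{-1+\varepsilon}$, for any $\varepsilon\in(0,1)$.*

*(d) In either case, $\sup_{\theta,G}\mathsf P_{\theta,G}\{0<R_Y(\theta)\le n^{-40}\}\to0$ as $n\to\infty$.*

*Proof.* See Appendix B. ∎

When $\kappa<\infty$, parts (a) and (b) give
$$(1-1/n)^{n-1}\le\mathcal H_n(r)\le(1-1/n)^{n-1}+\omega(r).$$
Together with part (c) and Theorem 1, this proves (1).

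By part (a), maximizing over $G$ gives a contour that exceeds $1/e$ everywhere. Its 95% region is all of $\Theta$, for every data set. Parts (b) and (c) determine when passing to $R^\circ$ cures this. If $\kappa<\infty$, then for each $\alpha$ there is a single $r_\alpha>0$ such that $\{\theta:R^\circ_y(\theta)>r_\alpha\}$ has coverage at least $1-\alpha$ for all $n$ and $G$. If $\kappa=\infty$, then every such region has worst-case coverage zero.

To see why $\kappa$ matters, note that a small shift $\delta$ in log-time multiplies the density at $z$ by about $\exp\{\psi'(z)\delta\}$. If $\psi'$ is unbounded in the left tail, a shift too small to affect the later events can greatly increase the density at the first one. A small change of scale then removes the cost among units censored still earlier. So the model can fit the first event almost for free. If $\psi'$ is bounded, a large gain at one point forces a large increase in the expected number of events on one side of it.

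### 3.3 Plausibility of false hypotheses

Worst cases matter even when the true censoring law is benign. The reason is that $p_y(A;\widehat G)$ maximizes over $\theta\in A$, and an ordinary censoring law can be extreme relative to a distant $\theta$. Let $\hat s$ be the usual Kaplan–Meier survival estimate just before the largest observation.

**Theorem 3.** *Consider a log-concave model, and let $A\subseteq\Theta$ contain $\{\sigma\le\sigma_1\}$ for some $\sigma_1>0$.*

*(a) For every data set without ties,*
$$p_y(A;\widehat G)\ge\frac1{\hat s}\Bigl(1-\frac1{n\hat s}\Bigr)^{n-1}.$$

*(b) Suppose $A$ excludes a neighborhood of the true $\theta$. Let the true $G$ be atomless, with upper endpoint $\tau\le\infty$, and put $s=\bar F_\theta(\tau)$. Then, in probability,*
$$p_Y(A;G)\to e^{-1}\qquad\text{and}\qquad p_Y(A;\widehat G)\to s^{-1}e^{-1/s},$$
*where the second limit is $0$ if $s=0$.*

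*(c) For any true $G$, and any $A'$ that excludes a neighborhood of the true $\theta$, we have $\sup_{G'}p^\circ_Y(A';G')\to0$ in probability.*

*Proof.* See Appendix C. ∎

The limit $s^{-1}e^{-1/s}$ exceeds $0.05$ once $s>0.223$. So if a quarter of the population outlives the study, the 95% plug-in region does not shrink to the true parameter. This is compatible with Cahoon and Martin's validity theorem, which concerns the contour at the true value only. Part (c) shows that $R^\circ$ restores consistency in every log-concave model.

## 4 Examples

### 4.1 Exponential

Theorem 1 applies to $f_\theta(t)=\theta e^{-\theta t}$. Suppose every unit is censored at $c=\log(1/r)/(n\theta)$. Then there is no event with probability $r$, and in that case $R_Y(\theta)=r$. So the one-sided bound is attained at every sample size, and
$$r\le\mathcal H_n(r)\le2r.$$
The interval $\{\theta:-2\log R_y(\theta)<2\log40\}$, with cutoff about $7.38$, therefore has at least 95% coverage under any censoring. No cutoff below $2\log20\approx5.99$ has this property, however large $n$ is. The chi-square cutoff is $3.84$.

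### 4.2 Weibull

Here $\psi(z)=z-e^z$, the shape parameter is $1/\sigma$, and $\kappa=1$. So Theorem 2(b) applies, as it does to the log-logistic model.

Cahoon and Martin fit this model to the ovarian cancer data of Edmonson et al. (1979). There $n=26$, all twelve deaths occur by day 638, and $\hat s\approx0.497$. The two largest observations are censored, at days 1206 and 1227. The bound in Theorem 3(a) is about $0.268$, so the 95% region contains arbitrarily large shape values.

The proof shows which distributions are responsible. They are those under which almost everybody dies between days 1206 and 1227. They fit the data extremely badly, but more than a quarter of the samples simulated from them have relative likelihood zero. A computation over a moderate grid of shape values will not reveal this.

### 4.3 Log-normal

Here $f(z)/F(z)\sim|z|$ as $z\to-\infty$, so $\kappa=\infty$. By Theorem 2(c), a critical value for $-2\log R^\circ$ that is valid for all $G$ must be at least $\{2-o(1)\}\log\log\log n$.

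Replacing $X$ by $1/X$ turns left censoring into right censoring and reflects $f$. So the same conclusion holds for the left-censored log-normal model that Cahoon and Martin study. For the Weibull, reflection gives $\psi(z)=-z-e^{-z}$ and $\kappa=\infty$. Thus a Weibull critical value free of $n$ and $G$ exists under right censoring but not under left censoring.

## 5 Conclusion

We have determined when the relative likelihood can be calibrated without reference to the censoring law or the sample size. This is always possible under a monotone likelihood ratio. In log-concave location-scale models it requires setting aside degenerate samples, and is then possible exactly when the lifetime distribution is regularly varying at zero. The same samples can make the plug-in inferential model inconsistent, so we recommend computing it from $R^\circ$.

Two quantitative questions remain. Our proof does not give a numerically useful bound on $\omega$. For the log-normal, we place the worst-case critical value only between the orders $\log\log\log n$ and $\log n$. The designs behind the lower bound require enormous samples, so they limit what can be guaranteed without contradicting the good coverage reported in simulations.

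## A Proof of Theorem 1

We may assume that $f_\vartheta/f_\theta$ is nondecreasing when $\vartheta>\theta$. Condition on the censoring times. The $i$th factor of $L_Y(\vartheta)/L_Y(\theta)$ equals $(f_\vartheta/f_\theta)(X_i)$ if $X_i\le C_i$. Otherwise it equals the $F_\theta$-average of that ratio over $(C_i,\infty)$. It is therefore nondecreasing in $X_i$.

Fix $x>0$ and $\theta=\vartheta_0<\vartheta_1<\cdots<\vartheta_k$. Put $B_0=\varnothing$ and
$$B_j=\Bigl\{\max_{1\le i\le j}L_Y(\vartheta_i)>xL_Y(\theta)\Bigr\}.$$
Each $B_j$ is an increasing event in $(X_1,\ldots,X_n)$, so $\mathsf P_\vartheta(B_j)$ is nondecreasing in $\vartheta$. On $B_j\setminus B_{j-1}$ we have $L_Y(\vartheta_j)>xL_Y(\theta)$. Hence
$$x\,\mathsf P_\theta(B_j\setminus B_{j-1})\le\mathsf P_{\vartheta_j}(B_j)-\mathsf P_{\vartheta_j}(B_{j-1})\le\mathsf P_{\vartheta_j}(B_j)-\mathsf P_{\vartheta_{j-1}}(B_{j-1}).$$
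Summing over $j$ gives $\mathsf P_\theta(B_k)\le1/x$. The likelihood is continuous in the parameter, by Scheffé's lemma for the censored factors. So we may let the grid increase to a dense set and then let $x\uparrow1/r$. The other side is symmetric, and a union bound gives the last claim. ∎

## B Proof of Theorem 2

### B.1 Preliminaries and part (a)

From now on all times are on the log scale. An affine change of log-time preserves $R$ and the class of censoring laws. We may therefore write the model as
$$F_\vartheta(z)=F(az+b)=F(z+\delta(z)),\qquad\vartheta=(a,b),\quad a>0,\quad\delta(z)=(a-1)z+b,$$
with true value $(1,0)$ and with a mode of $f$ at $0$. The event times are then $Z_1,\ldots,Z_n\sim F$. Let
$$\ell(\vartheta)=\log\{L_Y(\vartheta)/L_Y(1,0)\},\qquad\ell^*=\sup\ell=-\log R_Y(1,0).$$
The function $\ell$ is concave. Write $N$ for the number of events, $\xi$ for the first observed event time, and $T_{(n)}$ for the largest observation. Almost surely, no event time ties with another observation.

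Put $\rho=f/F$, and let $\psi'$ be the right derivative. From $f(z)=\int_{-\infty}^z\psi'f$ we get $\psi'\le\rho\le\kappa$ and $\psi'(-\infty)=\kappa$. Unless stated otherwise, $K$ and the constants in $\lesssim$ depend only on $f$, and may change from line to line. Log-concavity gives
$$\psi(z)\le K-|z|/K,\qquad\log\bar F(z)\le K-z^+/K.\tag{2}$$

If $N=0$, then $L_Y\le1$. If $N\ge1$ and $T_{(n)}>\xi$, then (2) gives
$$\log L_Y(a,b)\le n\log^+a+nK-\bigl\{|a\xi+b|+(aT_{(n)}+b)^+\bigr\}/K.\tag{3}$$
The term in braces is at least $a(T_{(n)}-\xi)$, so $L_Y$ is again bounded. For a degenerate sample, $L_Y(a,-a\xi)\to\infty$ as $a\to\infty$. Thus $R=0$ exactly on degenerate samples, up to a null set.

A degenerate sample with its event at $x$ requires that unit's censoring time to be at least $x$, and all other censoring times to be below $x$. Hence
$$H^n_{\vartheta,G}(0)\le\gamma_n(G):=\sup_{x\in\mathbb R}\ n\,G[x,\infty]\,\bigl(1-G[x,\infty]\bigr)^{n-1}.$$
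Conversely, let $x$ be a continuity point of $G$, take $\mu=x$, and let $\sigma\to0$. All event times tend to $x$. So $H^n_{\vartheta,G}(0)$ tends to the probability that exactly one censoring time exceeds $x$. Since $x\mapsto G[x,\infty]$ is left-continuous, continuity points suffice in the definition of $\gamma_n$. Therefore
$$\sup_{\vartheta\in A}H^n_{\vartheta,G}(0)=\gamma_n(G)\quad\text{whenever }A\supseteq\{\sigma\le\sigma_1\}.\tag{4}$$
The function $nq(1-q)^{n-1}$ is maximized at $q=1/n$. So $\gamma_n(G)\le(1-1/n)^{n-1}$, with equality for atomless $G$. This proves (a).

### B.2 Part (b): many events

Assume $\kappa<\infty$. Let $\nu(dz)=nG[z,\infty]f(z)\,dz$ be the mean measure of the observed event times, and let $m=\nu(\mathbb R)=\mathsf EN$. Since $G[z,\infty]$ is nonincreasing and $f\le\kappa F$,
$$\nu(-\infty,z]\ge mF(z),\qquad d\nu/dz\le\kappa m.\tag{5}$$
We prove that, for every $u\ge1$,
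$$\mathsf P(\ell^*>u^2/8)\le K/u\quad\text{whenever }m\ge Ku^2.\tag{6}$$

One observation has density $p_\vartheta(t,d)=\{af(at+b)\}^d\bar F(at+b)^{1-d}$. The dominating measure is $G[t,\infty]\,dt$ on $\{d=1\}$ and $G(dt)$ on $\{d=0\}$. With $p_0$ the true density, put
$$\operatorname{dist}(\vartheta)^2=n\int(\sqrt{p_\vartheta}-\sqrt{p_0})^2,\qquad B=\{\vartheta:\operatorname{dist}(\vartheta)\le u\},\qquad\epsilon=u/\sqrt m.$$
The condition in (6) lets us assume that $\epsilon$ is below any given constant depending on $f$.

*Step 1: there is a point $z_0$ such that $|a-1|+|\delta(z_0)|\lesssim\epsilon$ on $B$.*

Fix $z_*<-1$ with $\psi'\ge\kappa/2$ on $(-\infty,z_*+1]$. Cut $(-\infty,z_*]$ into five consecutive intervals of equal $\nu$-mass. By (5), each has mass $\gtrsim m$ and length $\gtrsim1$. Take $z_0$ in the second interval.

Let $\vartheta\in B$ and $q=\log(f_\vartheta/f)$. We have $\int(e^{q/2}-1)^2d\nu\le u^2$. So the first, third and fifth intervals contain points $z_1<z_2<z_3$ with $|q(z_j)|\le K_1\epsilon$, where $K_1$ depends only on $f$.

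If $az_2+b\ge0$, then $q(z_2)-q(z_3)\ge\psi(z_3)-\psi(z_2)\gtrsim1$, which is impossible for small $\epsilon$. Hence $az_1+b<az_2+b<0$. For $j=1,2$, put
$$e_j=\psi(az_j+b)-\psi(z_j)=q(z_j)-\log a.$$
Then $e_j$ has the sign of $\delta(z_j)$, and
$$|e_j|\ge\tfrac\kappa2\min\{|\delta(z_j)|,1\}.\tag{7}$$

Suppose $|\log a|>K_1\epsilon$. Then $\delta(z_1)$ and $\delta(z_2)$ both have the sign opposite to $\log a$. It follows that $|\delta(z_1)|=|\delta(z_2)|+l$, where $l=|a-1|(z_2-z_1)$.

Now $|e_j|$ is the integral of $\psi'$ over the interval $J_j$ between $z_j$ and $az_j+b$. The leftmost piece of $J_1$ of length $l$ lies in $(-\infty,z_2]$. The rest of $J_1$ is a translate of $J_2$ to the left. By concavity, $|e_1|\ge|e_2|+\kappa l/2$. But $|e_1-e_2|\le2K_1\epsilon$, so $l\lesssim\epsilon$.

In all cases, then, $|a-1|\lesssim\epsilon$, and hence $|e_1|,|e_2|\lesssim\epsilon$. By (7), $|\delta|\lesssim\epsilon$ at $z_1$ and $z_2$. The same holds at $z_0$, which lies between them.

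*Step 2: $B$ lies in a rectangle whose corners have $\operatorname{dist}\lesssim u$.*

By Step 1, $B$ is compact and $1/2\le a\le2$ on it. Let $a_-$ and $a_+$ be the extreme values of $a$ on $B$. In the coordinates $(a,\delta(z_0))$, the set $B$ lies in $[a_-,a_+]\times[-K\epsilon,K\epsilon]$. Each corner is reached from a point of $B$ by changing $b$ alone, by at most $2K\epsilon$.

A unit with censoring time $c$ has Fisher information for $b$ equal to
$$I(x)=\int_{-\infty}^x(\psi')^2f+f(x)^2/\bar F(x),\qquad x=ac+b.$$
We have $I(x)\lesssim F(x)$. For $x\le0$ this follows from $\psi'\le\rho\le\kappa$, and for $x>0$ from $I(x)\le\int(\psi')^2f$. So the information in the sample is $\lesssim m_\vartheta:=n\int F_\vartheta\,dG$.

On $B$, the triangle inequality gives $\sqrt{m_\vartheta}\le\sqrt m+u\le2\sqrt m$. Along the path to the corner, $m_\vartheta$ changes by a factor of at most $e^{2K\kappa\epsilon}$. The Hellinger length of the path, scaled as in $\operatorname{dist}$, is therefore $\lesssim\epsilon\sqrt m=u$.

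*Step 3: an envelope function.*

Following Birgé and Massart (1993), we work with
$$g_\vartheta=\log\frac{p_\vartheta+p_0}{2p_0}=\phi\bigl(d\log a+\psi_d(at+b)-\psi_d(t)\bigr).$$
Here $\psi_1=\psi$, $\psi_0=\log\bar F$, and $\phi(x)=\log\{(1+e^x)/2\}$. The function $\phi$ is increasing and 1-Lipschitz, with $\phi(x)\ge x/2$ and $|\phi(x)|\le2|e^{x/2}-1|$.

Put $w_\vartheta=\phi(\psi_d(at+b)-\psi_d(t))$. On the rectangle, $|g_\vartheta-w_\vartheta|\lesssim\epsilon d$, and $n\mathsf E(\epsilon D_1)^2=u^2$. With Step 2, this gives $n\mathsf Ew_\vartheta^2\lesssim u^2$ at each corner.

For $\vartheta\in B$, the number $at+b$ lies between its extreme values at the corners. The function $\psi_0$ is monotone, and $\psi_1$ is monotone on each side of $0$. So $|w_\vartheta|$ is bounded by its largest corner value, unless $d=1$ and the corner values of $at+b$ straddle $0$. In that case $t$ lies between $0$ and $-b/a$ for some corner, and the only other candidate for the maximum is $\phi(\psi(0)-\psi(t))$. Thus $|g_\vartheta|\le W$ on $B$, where
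$$W=K\epsilon d+\sum_{\text{corners}}\Bigl[|w_\vartheta|+d\,\{\psi(0)-\psi(t)\}\,1(t\text{ between }0\text{ and }-b/a)\Bigr].$$

Fix a corner and let $x=\min(0,-b/a)$. The function $\psi$ is locally Lipschitz and $\int\psi^2f<\infty$. So $n$ times the second moment of the indicator term is $\lesssim nG[x,\infty]\min(b^2,1)$. On the other hand,
$$\operatorname{dist}(\vartheta)^2\ge nG[x,\infty]\bigl\{\sqrt{F(ax+b)}-\sqrt{F(x)}\bigr\}^2\gtrsim nG[x,\infty]\min(b^2,1).$$
By Step 2, $n\mathsf EW^2\lesssim u^2$.

*Step 4: a maximal inequality.*

We use two results from van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1).

- A VC-subgraph class with envelope $W$ is covered by $(K'/\eta)^{K'}$ balls of $L^2(Q)$-radius $\eta\|W\|_{Q,2}$. This holds for every $\eta\in(0,1)$ and probability $Q$ with $\|W\|_{Q,2}>0$, where $K'$ depends only on the VC index.
- For a pointwise measurable class satisfying such a covering bound, $\mathsf E\sup_g|\sum_i\{g(Y_i)-\mathsf Eg\}|\le K''(n\mathsf EW^2)^{1/2}$, where $K''$ depends only on $K'$.

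Replace the term $d\log a$ in $g_\vartheta$ by $dv$, with $v$ fixed. By unimodality, a given point belongs to the subgraph of the resulting function exactly when $at+b$ lies in an interval determined by that point. So $k$ points determine at most $2k$ lines in the $(a,b)$-plane, and hence $O(k^2)$ membership patterns. The VC index is thus bounded by an absolute constant.

Now let $v$ run over a grid of mesh $\eta\epsilon$ in the range of $\log a$. This takes $O(1/\eta)$ points, keeps the envelope $W$, and incurs an error of at most $\eta W$. So $\{g_\vartheta:\vartheta\in B\}$ satisfies the covering bound, and
$$\Xi:=\sup_{\vartheta\in B}\Bigl|\sum_i\{g_\vartheta(Y_i)-\mathsf Eg_\vartheta\}\Bigr|\quad\text{has}\quad\mathsf E\,\Xi\lesssim u.$$

Kullback–Leibler divergence dominates squared Hellinger distance, and
$$\bigl|\sqrt{(p_\vartheta+p_0)/2}-\sqrt{p_0}\bigr|\ge\tfrac14\bigl|\sqrt{p_\vartheta}-\sqrt{p_0}\bigr|.$$
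Hence $n\mathsf Eg_\vartheta\le-\operatorname{dist}(\vartheta)^2/16$. Since $\phi(x)\ge x/2$,
$$\ell(\vartheta)\le2\Xi-\operatorname{dist}(\vartheta)^2/8,\qquad\vartheta\in B.$$
With probability at least $1-K/u$ we have $\Xi<u^2/16$. Then $\ell\le u^2/8$ on $B$, and $\ell<0$ where $\operatorname{dist}=u$. Since $\ell$ is concave and $\ell(1,0)=0$, it is also negative outside $B$. This proves (6).

### B.3 Part (b): few events

In view of (6), it remains to show the following. Given $m_0$ and $\varepsilon>0$, there is an $x$ such that $\mathsf P(x<\ell^*<\infty)\le\varepsilon$ whenever $m\le m_0$.

Put $\rho_0=\rho(0)$, and define
$$\nu_C(dz)=\#\{i:C_i\ge z\}\,f(z)\,dz,\qquad m_C(\vartheta)=\sum_iF_\vartheta(C_i).$$
Fix an integer $j_0\ge1$. Call $z$ *bad* if, for some integer $j\ge j_0$,
$$z\le-j\quad\text{and}\quad\min\{\nu_C(-\infty,z],\ \nu_C[z,-j]\}\le e^{-\rho_0j/2}.$$
The bad set has $\nu_C$-measure at most $2\sum_{j\ge j_0}e^{-\rho_0j/2}$. We claim that if $z$ is not bad, then for every $\vartheta$,
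$$\min\{\delta(z),-z\}\le\zeta:=j_0+1+(2/\rho_0)\log^+m_C(\vartheta).\tag{8}$$

To see this, suppose $\delta(z)\ge j$ and $z\le-j$ for an integer $j\ge j_0$. Since $\delta$ is affine, $\delta\ge j$ throughout $(-\infty,z]$ or throughout $[z,-j]$. At each point $y$ of that interval,
$$F_\vartheta(y)\ge F(y+j)\ge e^{\rho_0j}F(y).$$
In the first case, sum this over $y=\min(C_i,z)$. In the second, sum it over $y=\min(C_i,-j)$ for the units with $C_i\ge z$. Either way $m_C(\vartheta)\ge e^{\rho_0j/2}$, which gives (8).

Next choose $N_0$ and $j_0$ large and $\eta>0$ small, depending only on $f$, $m_0$ and $\varepsilon$, so that the following all hold with probability at least $1-\varepsilon$.

1. $N\le N_0$ and $S:=-\sum_i\log\bar F(T_i)\le N_0$.
2. For each observed event time $z$, neither $z$ nor $z+\eta$ is bad.
3. No observed event time lies in $(T_{(n)}-\eta,T_{(n)})$.

The first is possible because $\mathsf EN=\mathsf ES=m$. For the second, the density $v$ of $\nu_C$ satisfies $v(z+\eta)\le e^{\kappa\eta}v(z)$. So translation by $\eta$ changes the measure of any set by at most $(e^{\kappa\eta}-1)\nu_C(\mathbb R)$, and $\mathsf E\nu_C(\mathbb R)=m$. The third fails with probability at most $\kappa m\eta$. This follows from (5), since each unit is independent of the largest of the other observations.

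Work on this event, and let $K$ now depend also on $N_0$, $j_0$ and $\eta$. If $N=0$, then $\ell^*\le S\le N_0$. So suppose that $N\ge1$ and the sample is not degenerate. Then $T_{(n)}\ge\xi+\eta$. Also, every $T_i$ is at most $\bar z:=\bar F^{-1}(e^{-N_0})$.

Each observed event time $z$ satisfies
$$\psi(z+\delta(z))-\psi(z)\le K\zeta-|\delta(z)|/K.\tag{9}$$
There are three cases.

- If $\delta(z)\le0$, concavity bounds the left side by $\psi(\bar z+\delta(z))-\psi(\bar z)$, and (2) applies.
- If $0<\delta(z)\le\zeta$, the left side is at most $\kappa\zeta$.
- If $\delta(z)>\zeta$, then (8) gives $z\ge-\zeta$. Hence $\psi(z)\ge-K\zeta$ and $z+\delta(z)\ge\delta(z)-\zeta$, and (2) applies.

If the largest observation is an event, put $z'=T_{(n)}$, so that (9) holds at $z'$. Otherwise put $z'=\xi+\eta$. Then (2) and (8) give
$$\log\bar F_\vartheta(T_{(n)})\le\log\bar F(z'+\delta(z'))\le K\zeta-\delta(z')^+/K.$$
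In both cases $|\delta(\xi)|+\delta(z')^+\ge(a-1)^+\eta$.

The remaining censored units contribute at most $N+1-m_C(\vartheta)$ to $\log L_Y(\vartheta)$, because $\log\bar F_\vartheta\le-F_\vartheta$. All the censored units together contribute at most $S$ to $-\log L_Y(1,0)$. Adding up,
$$\ell(\vartheta)\le\{N_0\log^+a-(a-1)^+/K\}+\{K\zeta-m_C(\vartheta)\}.$$
Since $\zeta$ is logarithmic in $m_C(\vartheta)$, both terms are bounded above by constants free of $\vartheta$, $n$ and $G$. This proves (b).

### B.4 Part (c)

Assume $\kappa=\infty$. Let $h$ be large, and put $w=e^{-h}$ and $M=\lceil\sqrt h\,e^h\rceil$. When $F(c)<w$, define $\Delta(c)>0$ by $F(c+\Delta(c))=F(c)/w$. Starting from $c_0=-h$, choose $c_1,\ldots,c_M$ so that, with $\Delta_k=\Delta(c_k)$,
$$c_k\le2c_{k-1},\qquad\rho(c_k)\ge6h\,\rho(c_{k-1}),\qquad\rho(c_k)\le2\rho(c_k+\Delta_k).\tag{10}$$

The first two conditions hold for all sufficiently negative $c_k$. The third holds at infinitely many of the points $y_j=F^{-1}(w^j)$. Otherwise $\rho(y_j)$ would eventually grow geometrically, and the gaps $y_{j-1}-y_j\le h/\rho(y_{j-1})$ would be summable. That contradicts $y_j\to-\infty$. From (10), for large $h$,
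$$\Delta_k\le\frac h{\rho(c_k+\Delta_k)}\le\frac1{3\rho(c_{k-1})}\le1.\tag{11}$$

For $n\ge n_h:=M/F(c_M)$, let $G$ put mass $w/\{nF(c_k)\}$ at $c_k$, for $k=1,\ldots,M$. Put the remaining mass at a point $c_{M+1}\le2c_M$ with $nF(c_{M+1})\le w$. Call the units with censoring time $c_k$ *group $k$*. Each of the first $M$ groups has $w$ expected events, and $\sqrt h\le Mw\le\sqrt h+1$.

As $h\to\infty$, the following hold with probability tending to one, uniformly in $n\ge n_h$.

1. There are at least two events, so $R>0$, and none is in group $M+1$.
2. Every event in group $k\le M$ lies in $[c_k-1,c_k]$. The expected number of exceptions is at most $Mw\,e^{-\rho(c_1)}$, which tends to zero.
3. Every group $k\le M$ has at most $2w/F(c_k)$ units. By Chebyshev's inequality, this fails with probability at most $\sum_kF(c_k)/w\le\sum_kF(1-2^kh)$, which tends to zero.

On this event, let $k$ be the largest index of a group containing an event. Take the parameter $\vartheta$ with
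$$\delta(z)=\Delta_k(z-2c_k)/|c_k|.$$
Then $a>1$ and $\delta(c_k)=\Delta_k$. Also $\delta\le0$ on $(-\infty,2c_k]$, and $0\le\delta\le2\Delta_k$ on $[2c_k,0]$. We bound the contributions to $\ell(\vartheta)$ in turn.

*Groups beyond $k$.* These units are all censored at points where $\delta\le0$, so their contributions are nonnegative.

*Events.* Every event time satisfies $z\le z+\delta(z)\le0$, so its contribution is nonnegative. An event in group $k$ has $\delta(z)\ge(1-1/h)\Delta_k$. By concavity and (10), it contributes at least
$$(1-1/h)\{\psi(c_k+\Delta_k)-\psi(c_k)\}\ge(1-1/h)(h-\log2)\ge h-2.$$

*Censored units in groups $j\le k$.* Each contributes at least $-2F_\vartheta(c_j)$. Since $F_\vartheta(c_k)=F(c_k)/w$, those in group $k$ contribute at least $-4$ in total. For $j<k$, (11) gives
$$F_\vartheta(c_j)\le F(c_j)e^{2\Delta_k\rho(c_j)}\le2F(c_j),$$
so those in group $j$ contribute at least $-8w$ in total.

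Altogether,
$$\ell^*\ge h-6-8Mw\ge h-8\sqrt h-14.$$
Letting $h$ grow slowly enough with $n$ proves the general claim.

For the normal density, $|z|\le\rho(z)\le|z|+1$ when $z\le0$. Take $c_k=-h(12h)^k$. Then $\rho\ge h$ on $[c_k,c_k+1]$, so $\Delta_k\le1$, and (10) follows. For large $h$ we have $\log n_h\le c_M^2$, and hence
$$\log\log\log n_h\le\log\{2(M+1)\log(12h)\}=h+O(\log h).$$
So $h=(1-\varepsilon/2)\log\log\log n$ is allowed for large $n$, which gives the stated $r_n$.

### B.5 Part (d)

On $\{N=0\}$ we have $R\ge L_Y(1,0)=\mathsf P(N=0\mid C_1,\ldots,C_n)$. Hence $\mathsf P(N=0,\,R\le r)\le r$.

For the other samples, let $V$ be the triangle with vertices $(1,0)$, $(1+n^{-2},0)$ and $(1,n^{-2})$. The following hold with probability tending to one, uniformly in $G$.

1. All $|Z_i|\le n$, and $|Z_i-T_j|\ge n^{-3}$ for $i\ne j$. This follows from (2) and a union bound.
2. $\log L_Y(1,0)\ge-n^2$. Indeed, $-\log L_Y(1,0)\le\sum_i\{|\psi(Z_i)|-\log\bar F(Z_i)\}$, which has mean $O(n)$.
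3. $\ell\ge-1$ on $V$. Since $\int(1+|z|)|f'(z)|\,dz<\infty$, the law of the sample at each vertex is within $O(1/n)$ of the true law in total variation. So $\ell<-1$ at a vertex with probability $O(1/n)$, and concavity extends the bound to $V$.

On this event, take a nondegenerate sample with $N\ge1$. For large $n$, (3) shows that $\{\ell\ge0\}$ lies in $Q=(0,n^6]\times[-n^8,n^8]$. If $\ell(\vartheta)\ge0$, then $\ell\ge\{\ell(\vartheta)-1\}/2$ on the set $(\vartheta+V)/2$. That set lies in $Q$ and has area $n^{-4}/8$. Therefore
$$e^{\ell^*/2}\le8\sqrt e\,n^4\int_Qe^{\ell(\vartheta)}\,d\vartheta.$$
The integral has mean $2n^{14}$, since $\mathsf Ee^{\ell(\vartheta)}=1$. By Markov's inequality, the right side is below $n^{20}$ with probability $1-O(n^{-2})$. This proves (d). ∎

## C Proof of Theorem 3

Without ties, each factor $(n-i)/(n-i+1)$, for $i<n$, enters exactly one of the two Kaplan–Meier products. Hence $\hat s\,\widehat G[T_{(n)},\infty]=1/n$. The smallest positive value of $\widehat G[x,\infty]$ is therefore $1/(n\hat s)$, which is at least $1/n$. Since $nq(1-q)^{n-1}$ is nonincreasing for $q\ge1/n$,
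$$\gamma_n(\widehat G)=\frac1{\hat s}\Bigl(1-\frac1{n\hat s}\Bigr)^{n-1}.\tag{12}$$
Part (a) now follows from (4), because $p_y(\vartheta;\widehat G)\ge H^n_{\vartheta,\widehat G}(0)$.

For the other parts, use the coordinates of Appendix B.1. Let $A'$ exclude a closed disc about $(1,0)$ contained in $\{a>0\}$, with boundary $\Gamma$. On $\Gamma$, the function $\log(p_\vartheta/p_0)$ is continuous in $\vartheta$ and bounded above by an integrable function. Its mean is negative, because two distinct members of the model cannot agree on a left half-line.

Wald's (1949) compactness argument then gives $c>0$ such that $\sup_\Gamma\ell\le-cn$ with probability tending to one. Concavity extends this bound outside the disc. So, with probability tending to one, the sample has at least two events and $\sup_{A'}R_Y\le n^{-40}$.

Let $\varepsilon_n\to0$ be the supremum in Theorem 2(d). On the event just described, for every $G'$,
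$$p_Y^\circ(A';G')\le\varepsilon_n,$$
which proves (c). Taking $A'=A$ and using (4), we also have, for every $G'$,
$$\gamma_n(G')\le p_Y(A;G')\le\gamma_n(G')+\varepsilon_n.$$

For atomless $G$, $\gamma_n(G)=(1-1/n)^{n-1}\to e^{-1}$. For the plug-in, Wang (1987) shows that the Kaplan–Meier estimator $\widehat F$ satisfies $\sup_{t\le T_{(n)}}|\widehat F(t)-F_\theta(t)|\to0$ in probability. The largest observation tends to the upper endpoint of $G$, so $\hat s\to s$ in probability. If $s>0$, then (12) tends to $s^{-1}e^{-1/s}$. If $s=0$, it tends to zero, since for $n\ge2$ it is at most $\hat s^{-1}e^{-1/(2\hat s)}$. This proves (b). ∎
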